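# Kernel and Optimistic Likelihood Approximation in Infinite Dimensions: The Density Theorem for Gaussian Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-free methods score a hypothesis by the mass that it places near the observation. In Euclidean space, the Lebesgue–Besicovitch density theorem ensures that shrinking balls recover the Bayes posterior. We study whether this remains true for Gaussian function-valued data. We prove that the density theorem fails for the Wiener measure under the uniform norm, and more generally for every Gaussian measure on a separable Banach space whose small ball exponent is of power type: a set of probability arbitrarily close to one has density zero almost everywhere. Kernel, nearest neighbor and Wasserstein optimistic approximations can then prefer a hypothesis that the observation rules out. On Hilbert spaces we obtain an exact criterion. The density theorem holds if and only if the number of covariance eigenvalues in $[t,2t]$ is bounded in $t$. Finally, we show that the optimistic likelihood becomes consistent on every separable metric space once the observation shares its transport budget with simulated points.

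## 1 Introduction

Many statistical models are easy to simulate but have no usable likelihood, and their output is often a whole trajectory or field. Consider hypotheses $\theta_1,\dots,\theta_C$ with prior weights $\pi_i>0$ and sampling distributions $\mu_i$ on a metric space $(\mathcal X,d)$. The evidence is $\mu=\sum_i\pi_i\mu_i$, and the posterior probability of $\theta_i$ is $q_i=\pi_i\,\mathrm d\mu_i/\mathrm d\mu$. Approximate Bayesian computation (ABC) replaces the likelihood of an observation $x$ by a Monte Carlo estimate of
$$p_h(x\mid\theta_i)=\int K\big(d(x,y)/h\big)\,\mu_i(\mathrm dy), \tag{1}$$
where $K$ is a kernel and $h$ a tolerance. In practice $h$ is often set by keeping the $k$ simulations closest to $x$ [1].

Nguyen, Shafieezadeh-Abadeh, Yue, Kuhn and Wiesemann [17] proposed an alternative based on optimization. Its Wasserstein version is the *optimistic likelihood*
$$L_\varepsilon(\mu_i,x)=\sup\{\nu(\{x\}):\ \mathbb W(\nu,\mu_i)\le\varepsilon\}, \tag{2}$$
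with $\mu_i$ again estimated from samples. Their theory assumes that $\mathcal X$ is countable. They observed that (2) resembles (1) with an exponential kernel. They left open whether the approach extends to ABC for non-discrete data, and whether optimization yields useful new approximations of kernel type.

A more basic question lies behind both. Given unlimited simulations, do these approximations recover the posterior? For the uniform kernel, the posterior computed from (1) equals
$$\frac1{\mu(B(x,h))}\int_{B(x,h)}q_i\,\mathrm d\mu. \tag{3}$$
Thus ABC is valid for all models with evidence $\mu$ exactly when $\mu$ satisfies the density theorem. The same property underlies the consistency of nearest neighbor classifiers [3]. It holds for every $\mu$ on $\mathbb R^m$ and on countable spaces, where attention has therefore moved to sample complexity [9].

In infinite dimensions the question is delicate even for Gaussian evidence. Preiss [19] constructed a Gaussian measure on a Hilbert space that violates the density theorem. Preiss, Riss and Tišer [20] showed that, for suitable slowly decaying spectra, the failure can be uniform in the center of the ball. In the positive direction, let $\lambda_j$ be the covariance eigenvalues. Preiss and Tišer [21] proved convergence in measure when $\sup_j\lambda_{j+1}/\lambda_j<1$. Tišer [24] proved almost everywhere convergence, for functions in $L^p$ with $p>1$, when $\lambda_{j+1}/\lambda_j\le j^{-\alpha}$ for some $\alpha>5/2$. These results rely on Hilbert geometry. We know of no earlier necessary and sufficient condition, and of no earlier answer for the Wiener measure on $C[0,1]$.

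This paper makes four contributions.

1. We prove that the density theorem fails for every Gaussian measure with a power-type small ball exponent, with no assumption on the geometry of the norm. This covers Brownian motion under the uniform, $L^p$ and Hölder norms.
2. We determine exactly which Gaussian measures on a Hilbert space satisfy the density theorem. The criterion is the same for convergence almost everywhere and in measure.
3. We deduce that (1), its nearest neighbor version and (2) can all select the wrong hypothesis for Brownian data, even when the Bayes error is zero.
4. We show that a variant of the batch program in [17, Appendix B.4] recovers the posterior for every model on every separable metric space.

Sections 2 and 3 treat Banach and Hilbert spaces, respectively. Section 4 draws the consequences for posterior inference, and Section 5 presents the consistent optimistic likelihood. The Appendix contains the proofs.

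**Notation.** $B(x,r)$ is the closed ball, $\mathbb W$ is the type-1 Wasserstein distance, and $\nu(f)=\int f\,\mathrm d\nu$. Throughout, $\gamma$ is a centered Gaussian measure on an infinite-dimensional separable Banach space $(\mathcal X,\|\cdot\|)$, and $X\sim\gamma$. We take $\mathcal X$ to be the support of $\gamma$, and write $\gamma_{x,r}=\gamma(\,\cdot\mid B(x,r))$. The Cameron–Martin space is $H$, with norm $|\cdot|$ and unit ball $B_H$. For $h\in H$, the Paley–Wiener functional is $y\mapsto\langle h,y\rangle$. We also use $|\cdot|$ for Euclidean norms, and $\lesssim$ for inequalities up to a constant factor.

## 2 Likelihood Approximation using Balls in Banach Spaces

We first name the property required by (3).

**Definition 2.1 (Density theorem).** The measure $\gamma$ *satisfies the density theorem* if, for every bounded Borel function $f$, we have $\gamma_{x,r}(f)\to f(x)$ as $r\downarrow0$ for $\gamma$-almost every $x$. It satisfies the density theorem *in measure* if this convergence holds in $\gamma$-probability.

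Our only hypothesis concerns the small ball exponent $\varphi(r)=-\log\gamma(B(0,r))$.

**Assumption 2.2 (Power-type small balls).** There are $0<a_1\le a_2$, $A_0\ge1$ and $r_0>0$ such that
$$A_0^{-1}t^{a_1}\le\frac{\varphi(r/t)}{\varphi(r)}\le A_0t^{a_2}\qquad\forall t\ge1,\ r\le r_0 .$$

This holds whenever $\varphi(r)\asymp r^{-a}(\log 1/r)^{b}$ with $a>0$ and $b\in\mathbb R$.

Draw an observation $X\sim\gamma$, and then a simulation $Y\sim\gamma_{X,r}$ that ABC would accept. One might expect the law of $Y$ to be close to $\gamma$. The next proposition shows that $Y$ has too little variance in a growing number of directions.

**Proposition 2.3 (Shrinkage of accepted simulations).** Under Assumption 2.2 there are $c,\delta>0$ with the following property. For every sufficiently small $r$ there are $n\ge c\varphi(r)$ orthonormal vectors $e_1,\dots,e_n\in H$ such that
$$\mathbb E\langle e_j,Y\rangle^2\le1-\delta\qquad\forall j\le n .$$

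Under $\gamma$, these $n$ coordinates are independent with variance one. Accepted simulations therefore fall into a set that is exponentially rare under $\gamma$. Removing these sets at all small scales gives our first main result.

**Theorem 2.4 (Failure of the density theorem; Banach spaces).** Under Assumption 2.2 there is $c>0$ with the following property. For every $\alpha\in(0,1)$ there is a Borel set $M$ with $\gamma(M)=\alpha$ such that, for $\gamma$-almost every $x$,
$$\frac{\gamma(M\cap B(x,r))}{\gamma(B(x,r))}\le e^{-c\varphi(r)}\qquad\text{for all sufficiently small }r .$$

In particular, $M$ has density zero at almost all of its own points. The bound holds for all small radii, so choosing the tolerance as a function of $x$ does not help.

**Example 2.5 (Classical processes).** The following orders of $\varphi(r)$ are collected in [16].

| Process | Norm | Order of $\varphi(r)$ |
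|---|---|---|
| Brownian motion on $[0,1]$ | uniform, or $L^p$ with $p\ge1$ | $r^{-2}$ |
| Brownian motion on $[0,1]$ | Hölder of order $a<1/2$ | $r^{-2/(1-2a)}$ |
| Fractional Brownian motion of index $\mathsf H$ | uniform | $r^{-1/\mathsf H}$ |
| Brownian sheet on $[0,1]^2$ | uniform | $r^{-2}\log^3(1/r)$ |

Theorem 2.4 applies in each case.

## 3 Likelihood Approximation using Balls in Hilbert Spaces

We now let $\mathcal X$ be a Hilbert space and drop Assumption 2.2. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the covariance eigenvalues of $\gamma$, repeated according to multiplicity.

**Definition 3.1 (Sparse spectrum).** The spectrum is *sparse* if
$$D=\sup_{t>0}\#\{j:\lambda_j\in[t,2t]\}<\infty .$$

We approach balls through the Gaussian kernel averages
$$P_\beta f(x)=\frac{\int e^{-\beta\|x-y\|^2/2}f(y)\,\gamma(\mathrm dy)}{\int e^{-\beta\|x-y\|^2/2}\,\gamma(\mathrm dy)} . \tag{4}$$

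**Proposition 3.2 (Convergence; Gaussian kernel).** If the spectrum is sparse and $f\in L^2(\gamma)$, then $P_\beta f\to f$ almost everywhere as $\beta\to\infty$.

**Proposition 3.3 (Balls versus Gaussian kernels).** There is a function $\beta(x,r)$, tending to infinity as $r\downarrow0$, with the following property. If the spectrum is sparse and $f$ is bounded, then $\gamma_{x,r}(f)-P_{\beta(x,r)}f(x)\to0$ as $r\downarrow 0$ for almost every $x$.

The measure $\gamma_{x,r}$ lives on a much thinner shell than the Gaussian kernel, so Proposition 3.3 is not a total variation estimate. Its proof continues (4) to complex $\beta$. Together, the two propositions give the sufficiency half of our second main result.

**Theorem 3.4 (Exact criterion; Hilbert spaces).** The following statements are equivalent.

(a) The spectrum of $\gamma$ is sparse.

(b) $\gamma$ satisfies the density theorem.

(c) $\gamma$ satisfies the density theorem in measure.

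If they fail, then for every $\alpha\in(0,1)$ there are a Borel set $M$ with $\gamma(M)=\alpha$ and radii $r_l\to0$ such that $\gamma_{x,r_l}(M)\to0$ for almost every $x$.

For example, the density theorem holds for $\lambda_j=\rho^j$ with any $\rho\in(0,1)$. It fails for $\lambda_j=\exp(-j^{0.99})$ and for the tensor product spectrum $\{2^{-j-k}\}_{j,k\ge1}$.

**Remark 3.5 (Earlier ideas and scope).** Long blocks of nearly equal eigenvalues already drive the counterexamples in [19, 20], and our proof that (c) implies (a) uses the same obstruction. Dimension-free maximal inequalities were brought to this problem by Tišer [24], and balls were compared with the heat semigroup in [23]. The main new implication is from (a) to (b). It concerns bounded functions, which is what posterior inference requires. We do not extend Tišer's statement for unbounded functions. Outside Hilbert spaces, we do not treat measures that violate Assumption 2.2.

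## 4 Application to Posterior Inference

Call a kernel $K:[0,\infty)\to[0,\infty)$ *admissible* if it is nonincreasing, positive near zero, and satisfies $K(2u)/K(u)\to0$ as $u\to\infty$, where $0/0=0$. The uniform, Epanechnikov, exponential and Gaussian kernels are admissible.

Let $q_i^h(x)\propto\pi_ip_h(x\mid\theta_i)$ be the kernel posterior. Given $N$ independent labeled simulations from the model, let $q_i^{k,N}(x)$ be the fraction of the $k$ nearest to $x$ that carry the label $\theta_i$.

**Corollary 4.1 (Convergence to a wrong posterior).** Suppose that Assumption 2.2 holds. For every prior on two hypotheses there are mutually singular $\mu_1,\mu_2$ with evidence $\gamma$ such that, for $\gamma$-almost every $x$:

(i) $q_1^h(x)\to0$ as $h\downarrow0$, for every admissible kernel;

(ii) $q_1^{k,N}(x)\to0$ in probability whenever $k/N\to0$;

(iii) $L_\varepsilon(\mu_1,x)<L_\varepsilon(\mu_2,x)$ for all sufficiently small $\varepsilon>0$.

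If $x$ is drawn from $\mu_1$, the true posterior probability of $\theta_1$ is one. All three approximations nevertheless favor $\theta_2$.

**Corollary 4.2 (Convergence to the true posterior).** Suppose that the evidence is a Gaussian measure with sparse spectrum on a Hilbert space. Then, for almost every $x$, we have $q_i^h(x)\to q_i(x)$ for every admissible kernel, and $q_i^{k,N}(x)\to q_i(x)$ in probability whenever $k\to\infty$ and $k/N\to0$.

**Remark 4.3 (The optimistic likelihood on $\mathbb R^m$).** The cheapest way to place mass $a$ at $x$ is to move the nearest mass first. Hence
$$L_\varepsilon(\mu_i,x)=\max\{a\le1: c_i(a)\le\varepsilon\},\qquad c_i(a)=\int_0^\infty\big(a-\mu_i(B(x,r))\big)_+\mathrm dr. \tag{5}$$
The ratio $c_i(a)/a$ is a distance to a measure in the sense of [4]. Suppose that $\mu_i$ has a density $p_i$ on $\mathbb R^m$ that is continuous and positive at $x$, and let $v_m$ be the volume of the unit ball. Then $c_i(a)\sim\frac m{m+1}a\,(a/(v_mp_i(x)))^{1/m}$ as $a\downarrow0$. The posterior computed from (2) therefore converges to weights proportional to $\pi_ip_i(x)^{1/(m+1)}$. Thus (2) needs a correction already in finite dimensions.

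## 5 Optimistic Likelihood using a Shared Transport Budget

In Theorem 2.4, one rare set supplies almost all close neighbors of almost every observation. This is possible because each observation is scored separately, so the same mass can be counted many times. A single transport plan that serves many points can use each unit of mass only once.

Let $(\mathcal X,d)$ be any separable metric space. Replacing $d$ by $\min\{d,1\}$, we assume $d\le1$. Set $x_1=x$, simulate $x_2,\dots,x_N$ from the evidence $\mu$, and let $\widehat\mu$ be the empirical measure of $x_1,\dots,x_N$. Let $\widehat\nu_i$ be the empirical measure of $N$ independent simulations from $\mu_i$. For each $i$, let $\nu_i^\star$ solve
$$\max\Big\{\sum_{l\le N}\log\nu(\{x_l\}):\ \mathbb W\big(\nu,\tfrac12\widehat\mu+\tfrac12\widehat\nu_i\big)\le\varepsilon_N\Big\}. \tag{6}$$
This is the batch program of [17, Appendix B.4] with a different center. Mass only needs to move to the points $x_l$, so (6) is a finite convex program. By strict concavity the optimal masses $\nu_i^\star(\{x_l\})$ are unique. Define
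$$\widehat q_i(x)\ \propto\ \pi_i\Big(2\,\frac{\nu_i^\star(\{x\})}{\widehat\mu(\{x\})}-1\Big)_+,$$
with $\widehat q=\pi$ if all terms vanish. We compute the radius from further independent empirical measures of size $N$, marked by primes:
$$\varepsilon_N^2=N^{-1/2}+\mathbb W(\widehat\mu',\widehat\mu'')+\sum_i\mathbb W(\widehat\nu_i',\widehat\nu_i'').$$

**Theorem 5.1 (Universal consistency; shared budget).** For every separable metric space, all Borel probability measures $\mu_1,\dots,\mu_C$ and $x\sim\mu$,
$$\lim_{N\to\infty}\mathbb E\sum_i|\widehat q_i(x)-q_i(x)|=0 .$$

Universally consistent classifiers on separable metric spaces are already known [10, 11], and the optimal value of (6) is closely related to the divergence studied in [7]. The role of Theorem 5.1 is to answer the two questions from [17]. Optimism extends to arbitrary sampling distributions, and it yields an approximation that is consistent on models where every admissible kernel fails.

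## Appendix A Proofs

### A.1 Proofs of Section 2

Put $\ell_r(x)=-\log\gamma(B(x,r))$. We use the following standard facts [2, 13].

- **(G1) Cameron–Martin formula.** For $h\in H$, $\int F\,\mathrm d\gamma=\int F(y+h)e^{-\langle h,y\rangle-|h|^2/2}\gamma(\mathrm dy)$. In particular, $\ell_r(h)\le\varphi(r)+|h|^2/2$.
- **(G2) Log-concavity.** The function $\ell_r(x)$ is jointly convex in $(x,r)$, and $\ell_r(x)\ge\varphi(r)$. Under $\gamma_{x,r}$, any finite family of orthonormal coordinates has a log-concave density with respect to the standard Gaussian measure.
- **(G3) Isoperimetry.** For $t\ge0$, the set $B(0,r)+(\sqrt{2\varphi(r)}+t)B_H$ has measure at least $1-e^{-t^2/2}$. A function that is $L$-Lipschitz along $H$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **(G4) Strong log-concavity.** If a probability measure on $\mathbb R^n$ has a log-concave density with respect to the standard Gaussian measure, then every 1-Lipschitz function has variance at most one and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

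In this subsection Assumption 2.2 is in force, $r$ is small, and constants do not depend on $r$. The first lemma is a standard estimate for random centers; compare [6].

**Lemma A.1 (Random centers).** We have $\mathbb E\ell_r(X)+\mathbb E\ell_r(2X)\lesssim\varphi(r)$. Moreover, there is a constant $A_1$ with $\mathbb P(\ell_{r/2}(X)>A_1\varphi(r))\le e^{-\varphi(r)}$.

*Proof.* If $\|x-h\|\le r/4$, then $B(x,r/2)\supseteq B(h,r/4)$ and $B(2x,r)\supseteq B(2h,r/4)$. By (G1), each of $\ell_r(x)$, $\ell_{r/2}(x)$ and $\ell_r(2x)$ is then at most $\varphi(r/4)+2|h|^2$. By (G3), with probability at least $1-e^{-t^2/2}$ such an $h$ exists for $x=X$ with $|h|\le\sqrt{2\varphi(r/4)}+t$. Both claims follow since $\varphi(r/4)\lesssim\varphi(r)$. ∎

*Proof of Proposition 2.3.* Write $\ell=\ell_r$, and let $\mathbb E_x$ and $\operatorname{Var}_x$ refer to $Y\sim\gamma_{x,r}$. By (G1),
$$\ell(x+h)=\ell(x)+\tfrac12|h|^2-\log\mathbb E_xe^{-\langle h,Y\rangle}\qquad\forall h\in H .$$
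Thus $\ell$ is smooth along $H$. Its gradient $\bar y(x)\in H$ and Hessian $S(x)$ are given by
$$\langle\bar y(x),h\rangle=\mathbb E_x\langle h,Y\rangle,\qquad\langle S(x)h,h\rangle=|h|^2-\operatorname{Var}_x\langle h,Y\rangle . \tag{A.1}$$
The first identity says that $\bar y(x)$ is the barycenter of $\gamma_{x,r}$. The second identity and convexity give $0\preceq S(x)\preceq I$, and hence $0\le\ell(x-\bar y(x))\le\ell(x)-\frac12|\bar y(x)|^2$. Using Lemma A.1, we obtain
$$\|x-\bar y(x)\|\le r,\qquad\mathbb E|\bar y(X)|^2\lesssim\varphi(r). \tag{A.2}$$

Let $\bar S=\mathbb ES(X)$. By Gaussian integration by parts, the first Wiener chaos component of $\langle\bar y(X),h\rangle$ is $\langle\bar Sh,X\rangle$. We show that $\bar S$ has many eigenvalues away from both $0$ and $1$, and that the corresponding eigenvectors have the required property.

*Step 1: $\operatorname{tr}\bar S\lesssim\varphi(r)$.* Take orthonormal $e_1,\dots,e_n\in H$, and put $X'=\sum_{j\le n}\langle e_j,X\rangle e_j$ and $X''=X-X'$. Convexity and $\ell\ge0$ give
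$$\sum_{j\le n}\langle\bar Se_j,e_j\rangle=\mathbb E\langle\bar y(X),X'\rangle\le\mathbb E\ell(2X'+X'')\le\mathbb E\ell(2X).$$
The last step holds because $2X'+X''$ is a convex combination of $2(X'+X'')$ and $2(X'-X'')$, which both have the law of $2X$. Lemma A.1 gives the claim. In particular, $H$ has an orthonormal basis $(e_j)$ of eigenvectors of $\bar S$, with eigenvalues $s_j\in[0,1]$.

*Step 2: $\operatorname{tr}\bar S^2\gtrsim\varphi(r)$.* We combine Pisier's method for extracting the first chaos [18] with the covering argument of Kuelbs and Li [12]. Related tools are combined in [15].

Fix an integer $k\ge1$. Bernstein's inequality gives $|p'(0)|\le2k\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $k$. By the Hahn–Banach theorem, there is a signed measure $\omega$ on $[-1/2,1/2]$ of total variation at most $2k$ with $\int p\,\mathrm d\omega=p'(0)$ for all such $p$. Its first moment is one, its other moments up to order $k$ vanish, and its higher moments have modulus at most $k2^{-k}$.

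The operator $U_tF(x)=\mathbb EF(tx+\sqrt{1-t^2}X)$ multiplies the $l$-th chaos by $t^l$. Define $h(x)=\int U_t\bar y(x)\,\omega(\mathrm dt)\in H$. Applying $\int U_t\,\omega(\mathrm dt)$ to $x-\bar y(x)$ and using (A.2) gives
$$\|x-h(x)\|\le2kr,\qquad\mathbb E|h(X)|^2\le\operatorname{tr}\bar S^2+A_2k^24^{-k}\varphi(r), \tag{A.3}$$
where $A_2$ does not depend on $k$. With $R^2=2\mathbb E|h(X)|^2$, Markov's inequality yields $\gamma(B(0,2kr)+RB_H)\ge1/2$.

Choose a maximal family $h_1,\dots,h_{\mathcal N}\in RB_H$ whose pairwise distances in $\|\cdot\|$ exceed $2kr$. The balls $B(h_l,4kr)$ cover $B(0,2kr)+RB_H$, so $\mathcal Ne^{-\varphi(4kr)}\ge1/2$ by (G2). For any $t>0$ the balls $B(th_l,tkr)$ are disjoint, so $\log\mathcal N\le t^2R^2/2+\varphi(tkr)$ by (G1). Therefore
$$t^2\,\mathbb E|h(X)|^2\ge\varphi(4kr)-\varphi(tkr)-\log2 .$$
By Assumption 2.2 we can fix $t$, independently of $k$, so that $\varphi(tu)\le\frac12\varphi(4u)$ for all small $u$. For small $r$, the right-hand side is then at least
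$$\tfrac14\varphi(4kr)\ge(4A_0)^{-1}(4k)^{-a_2}\varphi(r).$$
Now fix $k$ so large that $t^2A_2k^24^{-k}\le(8A_0)^{-1}(4k)^{-a_2}$. The claim follows from (A.3).

*Step 3: few eigenvalues are close to one.* Put $Y_j=\langle e_j,Y\rangle$. The relative entropy of $\gamma_{x,r}$ with respect to $\gamma$ equals $\ell(x)$. Relative entropy with respect to a product measure is superadditive over coordinates. A real random variable of variance $v$ has relative entropy at least $\frac12(\log(1/v)-1)$ with respect to the standard Gaussian. Finally, $\mathbb E\operatorname{Var}_XY_j=1-s_j$ by (A.1). Jensen's inequality therefore gives
$$\tfrac12\big(\log(1/\eta)-1\big)\,\#\{j:s_j>1-\eta\}\le\mathbb E\ell(X)\lesssim\varphi(r)\qquad\forall\eta\in(0,1).$$
The eigenvalues below $\eta$ contribute at most $\eta\operatorname{tr}\bar S$ to $\operatorname{tr}\bar S^2$. By Steps 1 and 2, there are thus constants $c>0$ and $\eta\in(0,1/2)$ such that at least $c\varphi(r)$ eigenvalues lie in $[\eta,1-\eta]$.

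*Step 4: the variance deficit.* The function $F_j=\langle\bar y,e_j\rangle$ is odd, so it has mean zero. Its first chaos has second moment $s_j^2$. Since $S^2\preceq S$,
$$\mathbb E|\nabla F_j|^2=\mathbb E|S(X)e_j|^2\le s_j .$$
The Dirichlet form gives weight $l$ to the $l$-th chaos, so $\mathbb E|\nabla F_j|^2\ge s_j^2+2(\mathbb EF_j^2-s_j^2)$. Hence $\mathbb EF_j^2\le\frac12(s_j+s_j^2)$, and
$$\mathbb EY_j^2=\mathbb EF_j^2+1-s_j\le1-\tfrac12s_j(1-s_j).$$
For $s_j\in[\eta,1-\eta]$ this is at most $1-\eta/4$. ∎

*Proof of Theorem 2.4.* Take $e_1,\dots,e_n$ from Proposition 2.3, and put
$$T(y)=\Big(\sum_{j\le n}\langle e_j,y\rangle^2\Big)^{1/2},\qquad G(x)=\mathbb E_xT(Y).$$
By (G1),
$$G(x+th)=\frac{\mathbb E_x[T(Y+th)e^{-t\langle h,Y\rangle}]}{\mathbb E_xe^{-t\langle h,Y\rangle}} .$$
The derivative at $t=0$ has modulus at most $|h|+|\operatorname{Cov}_x(T(Y),\langle h,Y\rangle)|$, which is at most $2|h|$ by (G2) and (G4). As $x$ is arbitrary, $G$ is 2-Lipschitz along $H$.

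Let $\kappa=\delta/6$ and $M_r=\{T>(1-\kappa)\sqrt n\}$. Proposition 2.3 gives $\mathbb EG(X)\le(1-3\kappa)\sqrt n$. Applying (G3) to $G$ and (G4) to $T$, we find
$$\mathbb E\gamma_{X,r}(M_r)\le e^{-\kappa^2n/8}+e^{-\kappa^2n/2}.$$
The lower tail bound for the $\chi^2_n$ distribution gives $\gamma(M_r^c)\le e^{-\kappa^2n/4}$. Hence, for some $c_1>0$ and all small $r$,
$$\gamma(M_r^c)\le e^{-2c_1\varphi(r)},\qquad\mathbb E\gamma_{X,r}(M_r)\le e^{-2c_1\varphi(r)}. \tag{A.4}$$

Fix $\tau\in(0,1/2)$ with $2\tau A_1\le c_1/2$, and let $r_l=(1-\tau)^l$. The sequence $\varphi(r_l)$ grows at least geometrically. By (A.4), Markov's inequality, Lemma A.1 and the Borel–Cantelli lemma, almost every $x$ satisfies
$$\gamma_{x,r_l}(M_{r_l})\le e^{-c_1\varphi(r_l)},\qquad\ell_{r_l/2}(x)\le A_1\varphi(r_l)$$
for all large $l$. Since $r_{l+1}=(1-2\tau)r_l+2\tau\cdot r_l/2$, convexity in the radius gives $\ell_{r_{l+1}}(x)\le\ell_{r_l}(x)+\frac12c_1\varphi(r_l)$. For $r\in[r_{l+1},r_l]$ we conclude that
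$$\gamma_{x,r}(M_{r_l})\le\frac{\gamma(M_{r_l}\cap B(x,r_l))}{\gamma(B(x,r_{l+1}))}\le e^{-c_1\varphi(r_l)/2}\le e^{-c\varphi(r)}$$
for a constant $c>0$. By (A.4), the set $\bigcap_{l\ge l_0}M_{r_l}$ has measure greater than $\alpha$ when $l_0$ is large. Since $\gamma$ has no atoms, this set has a Borel subset $M$ of measure $\alpha$. ∎

### A.2 Proofs of Section 3

We use standardized eigencoordinates. Thus $\|x\|^2=\sum_j\lambda_jx_j^2$, and the coordinates are independent standard Gaussians under $\gamma$. Put
$$b_j=\beta\lambda_j,\qquad s_j=\frac{b_j}{1+b_j}.$$
For real $\beta>0$, let $\mathbb E_{x,\beta}$ be the expectation defined by (4). Under it, the coordinates $Y_j\sim\mathcal N(s_jx_j,1-s_j)$ are independent. Hence
$$Q=\tfrac\beta2\|Y-x\|^2=\tfrac12\sum_js_j\big(Z_j-\sqrt{1-s_j}\,x_j\big)^2$$
with independent standard Gaussians $Z_j$, and
$$\operatorname{Var}_{x,\beta}Q=\sum_js_j^2\big(\tfrac12+(1-s_j)x_j^2\big). \tag{A.5}$$

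For an index set $J$, let $Q_J$ be the corresponding part of $Q$, and let $v_J=\sum_{j\in J}s_j^2$. We write $v=v(\beta)$ for the full sum. The characteristic function of a noncentral $\chi^2$ variable gives
$$|\mathbb E_{x,\beta}e^{-\mathrm i\tau Q_J}|\le\prod_{j\in J}(1+\tau^2s_j^2)^{-1/4}\le(1+\tau^2)^{-v_J/4}. \tag{A.6}$$
By Fourier inversion, the density of $Q_J$ is $\lesssim v_J^{-1/2}$ whenever $v_J\ge4$.

The function
$$R_x(\beta)=\frac2\beta\big(1+\mathbb E_{x,\beta}Q\big)=\frac2\beta+\sum_j\lambda_j\big((1-s_j)+(1-s_j)^2x_j^2\big)$$
decreases continuously and strictly from $\infty$ to $0$. We define $\beta(x,r)$ by the equation $R_x(\beta)=r^2$.

**Lemma A.2 (Balls as reweighted Gaussian kernels).** Let $\beta=\beta(x,r)$, $u_0=\beta r^2/2$ and $\phi(u)=e^{-u}\mathbb 1_{u\ge0}$. For bounded $g$,
$$\gamma_{x,r}(g)=\frac{\mathbb E_{x,\beta}[g(Y)\phi(u_0-Q)]}{p_0},\qquad\text{where }\ p_0=\mathbb E_{x,\beta}\phi(u_0-Q)\gtrsim(1+\operatorname{Var}_{x,\beta}Q)^{-1/2}.$$

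*Proof.* The identity holds because $e^{-Q}\phi(u_0-Q)$ is a constant multiple of the indicator of $B(x,r)$. The function $p(u)=\mathbb E_{x,\beta}\phi(u-Q)$ is the density of the sum of $Q$ and an independent standard exponential variable. It has mean $u_0$ and variance $\sigma^2=1+\operatorname{Var}_{x,\beta}Q$. It is proportional to $e^{-u}\gamma(B(x,\sqrt{2u/\beta}))$, so it is log-concave by (G2). A log-concave density on $\mathbb R$ is at least $e^{-1}\sup p$ at its mean [8], and every density of variance $\sigma^2$ has $\sup p\ge(12\sigma^2)^{-1/2}$. ∎

Formula (4) extends holomorphically to $\operatorname{Re}\beta>0$. With respect to $\gamma(\mathrm dy)$, the kernel of $P_\beta$ is
$$\prod_j(1+b_j)^{1/2}\exp\big(\tfrac12s_jx_j^2-\tfrac12b_j(x_j-y_j)^2\big). \tag{A.7}$$
For fixed $x$ and $\beta$ this is bounded in $y$. By Fatou's lemma, $L^2$ estimates for $P_\beta$ on polynomials therefore extend to $L^2(\gamma)$.

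If the spectrum is sparse, then $\lambda_{j+D}<\lambda_j/2$. With $n=\#\{j:|b_j|\ge1\}$, it follows that
$$\eta_j:=\min\{|b_j|,|b_j|^{-1}\}\le4\cdot2^{-|j-n|/D}. \tag{A.8}$$

We also use the maximal theorem of Stein [22, Chapter III] in its sectorial form [5].

- **(S)** Let $(e^{-t\mathcal L})$ be a symmetric Markov semigroup on a $\sigma$-finite measure space, let $f\in L^2$, and let $\vartheta<\pi/2$. For the version of $e^{-t\mathcal L}f$ that is holomorphic in $t$, we have $\|\sup_{|\arg t|\le\vartheta}|e^{-t\mathcal L}f|\,\|_2\le A_\vartheta\|f\|_2$, where $A_\vartheta$ depends only on $\vartheta$. Moreover, $e^{-t\mathcal L}f\to f$ almost everywhere as $t\downarrow0$.

In the next lemma, $\partial$ is differentiation in one standard Gaussian variable. The operator $\mathsf N=\partial^*\partial$ multiplies each Hermite polynomial by its degree.

**Lemma A.3 (A one-dimensional bound).** Let $a,c\in\mathbb C$ satisfy $0<|a|<1$ and $\kappa:=|c|/(1-|a|^2)\le1$. Then, on polynomials,
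$$\|a^{\mathsf N}e^{-c\partial^2/2}\|_{L^2\to L^2}\le|a|^{-\kappa/2}.$$

*Proof.* The phase of $a$ contributes a unitary factor, so assume $a>0$. Put $c'=c/(1-a^2)$ and
$$f_t=e^{-t\mathsf N}\exp\big(-\tfrac12c'(1-e^{-2t})\partial^2\big)f .$$
Since $\partial e^{-t\mathsf N}=e^{-t}e^{-t\mathsf N}\partial$, we have $\dot f_t=-(\mathsf N+c'\partial^2)f_t$. For every polynomial $g$,
$$|\langle\partial^2g,g\rangle|\le\|\partial g\|_2\|\partial^*g\|_2\le\langle(\mathsf N+\tfrac12)g,g\rangle. \tag{A.9}$$
As $|c'|=\kappa\le1$, this gives $\frac{\mathrm d}{\mathrm dt}\|f_t\|_2^2\le\kappa\|f_t\|_2^2$. Take $t=\log(1/a)$. ∎

*Proof of Proposition 3.2.* Constants may depend on $D$. Let $|\arg\beta|\le\pi/6$ and $c_j=s_j(1-s_j)$. Applying $P_\beta$ to the generating functions $e^{tx_j-t^2/2}$ of the Hermite polynomials shows that, on polynomials,
$$P_\beta=\prod_js_j^{\mathsf N_j}\,\exp\Big(-\tfrac12\sum_jc_j\partial_j^2\Big). \tag{A.10}$$
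The operator $\mathcal L=\sum_j\mathsf N_j/\lambda_j$ generates an Ornstein–Uhlenbeck semigroup. Let $\Pi_k$, $k\in\mathbb Z$, be its spectral projection for $[2^k,2^{k+1})$. We compare $P_\beta$ with $e^{-\mathcal L/\beta}$ on each of these blocks.

*Step 1: high frequencies.* Drop the index $j$ and put $u=|s|^2$. In the sector,
$$\frac{|c|}{1-u}=\frac{|b|}{1+2\operatorname{Re}b}\le\min\{u^{1/2},3^{-1/2}\}\le(u/3)^{1/4}.$$
With $\rho=|s|^{1/8}$, we have the factorization
$$s^{\mathsf N}e^{-c\partial^2/2}=\big[(s/\rho)^{\mathsf N}e^{-c\rho^{-2}\partial^2/2}\big]\rho^{\mathsf N}.$$
Since $u^{1/8}-u\ge\frac78u^{1/8}(1-u)$, Lemma A.3 applies to the bracket with
$$\kappa=\frac{|c|}{u^{1/8}-u}\le\tfrac87\,3^{-1/4}u^{1/8}\le|s|^{1/4}.$$
The logarithm of its norm is therefore at most $\frac12|s|^{1/4}\log(1/|s|)\lesssim\eta^{1/5}$. By (A.8), the product of these norms over $j$ is bounded. Moreover,
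$$\prod_j|s_j|^{-\mathsf N_j}\ge1+\sum_j\mathsf N_j\operatorname{Re}(1/b_j)\ge1+\frac{\mathcal L}{2|\beta|}.$$
Hence
$$\|P_\beta\|\lesssim1,\qquad\|P_\beta\Pi_k\|\lesssim(|\beta|/2^k)^{1/8}. \tag{A.11}$$

*Step 2: low frequencies.* Let $\Lambda\le2|\beta|$. The spectral subspace $\{\mathcal L\le\Lambda\}$ is finite-dimensional and invariant under each $\partial_j$. It involves only coordinates with $1/\lambda_j\le\Lambda$, and by sparsity these numbers $1/\lambda_j$ have sum $\lesssim\Lambda$.

We have $|c_j|\le|1-s_j|\le1/|b_j|$. By (A.9), the operator $\sum_jc_j\partial_j^2$ has numerical radius $\lesssim\Lambda/|\beta|$ on this subspace, and its norm is at most twice its numerical radius. On the same subspace, $|\prod_js_j^{\mathsf N_j}-1|\le\sum_j\mathsf N_j|1-s_j|\le\Lambda/|\beta|$. Thus (A.10) gives
$$\|(P_\beta-I)\Pi_k\|\lesssim2^k/|\beta|\qquad\text{for }2^k\le|\beta|. \tag{A.12}$$

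*Step 3: conclusion.* The operator $e^{-\mathcal L/\beta}$ also satisfies (A.11) and (A.12). The difference $E_\beta=P_\beta-e^{-\mathcal L/\beta}$ annihilates constants, and $\|E_\beta\Pi_k\|\lesssim2^{-|k-l|/8}$ when $2^{l-1}\le|\beta|\le2^{l+2}$.

For real $\beta\in[2^l,2^{l+1}]$, the disc of radius $2^{l-1}$ around $\beta$ lies in the sector. The mean value inequality for the holomorphic function $\beta\mapsto E_\beta f(x)$ therefore yields
$$\Big\|\sup_{\beta\in[2^l,2^{l+1}]}|E_\beta f|\Big\|_2\lesssim\sum_k2^{-|k-l|/8}\|\Pi_kf\|_2 .$$
The right-hand side is square summable in $l$ by Young's inequality. Hence $E_\beta f\to0$ almost everywhere, and (S) completes the proof. ∎

*Proof of Proposition 3.3.* Assume $|f|\le1$. Let $\beta=\beta(x,r)$, let $n$ be as in (A.8), and put $w=n^{1/3}$. Then $n\to\infty$ as $r\downarrow0$. Implied constants may depend on $D$ and $x$.

Almost every $x$ satisfies $x_j^2=O(\log j)$, and $|x_{\le n}|^2\le2n$ for large $n$, where $x_{\le n}=(x_1,\dots,x_n)$. For such $x$, (A.5), (A.8) and Lemma A.2 give
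$$\sum_j\eta_j(1+x_j^2)=O(\log n),\qquad v\asymp n,\qquad p_0\gtrsim n^{-1/2}. \tag{A.13}$$

*Step 1: localization.* For integers $0\le k\le2n$, define
$$I_{n,k}=\{y:\big||y_{\le n}|^2-k\big|\le w\},\qquad g_{n,k}=f\,\mathbb 1_{I_{n,k}}.$$
Take $k=\lfloor|x_{\le n}|^2\rfloor$ and $g=g_{n,k}$. Under $\mathbb E_{x,\beta}$, the variable $Y_j^2-x_j^2$ has mean $(1-s_j)-(1-s_j^2)x_j^2$ and variance $4s_j^2(1-s_j)x_j^2+2(1-s_j)^2$. For $j\le n$ we have $1-s_j\le\eta_j$. By (A.13) and Chebyshev's inequality, $Y$ leaves $I_{n,k}$ with probability $O(n^{-2/3}\log^2n)$.

By Lemma A.2, the probability of this event under $\gamma_{x,r}$ is larger by a factor $O(\sqrt n)$ at most. Both probabilities tend to zero. It therefore suffices to compare $\gamma_{x,r}(g)$ with $P_\beta g(x)$.

*Step 2: a bound for complex parameters.* Fix an integer $A\ge1$ and the rectangle
$$\Omega=\{z:\tfrac12<\operatorname{Re}z<2,\ |\operatorname{Im}z|<A+1\}.$$
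It lies in a sector $|\arg z|\le\vartheta<\pi/2$. Put $F(z)=P_{z\beta}g(x)$. We claim that, for almost every $x$ and all small $r$,
$$\sup_\Omega|F|\le e^{2w}. \tag{A.14}$$

Let $b_j'$ and $s_j'$ be the parameters that correspond to $z\beta$. In (A.7), each factor with $j>n$ has modulus at most $\exp(\frac12|b_j'|(1+x_j^2))$. Each factor with $j\le n$, multiplied by the Gaussian density of $y_j$, equals
$$\Big[(1+1/b_j')^{1/2}e^{-(1-s_j')x_j^2/2}\Big]\;e^{x_j^2/2}\;\sqrt{b_j'/2\pi}\;e^{-b_j'(x_j-y_j)^2/2}\;e^{-y_j^2/2}.$$
The bracket has modulus at most $\exp((1+x_j^2)/(2|b_j'|))$. By (A.13), the product of all brackets and all factors with $j>n$ is at most $n^{O_A(1)}$.

The remaining Gaussian factors form the kernel of the heat semigroup $\mathcal H_t$ on $L^2(\mathbb R^n,\mathrm du)$ with generator $\frac12\sum_{j\le n}\lambda_j^{-1}\partial_j^2$, at time $t=1/(z\beta)$. Therefore
$$|F(z)|\le n^{O_A(1)}e^{|x_{\le n}|^2/2}\,\mathcal M_{n,k}(x_{\le n}),$$
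where
$$\mathcal M_{n,k}(u)=\int\sup_{|\arg t|\le\vartheta}\Big|\mathcal H_t\big[g_{n,k}(\cdot,y_{>n})e^{-|\cdot|^2/2}\big](u)\Big|\,\gamma(\mathrm dy_{>n}).$$
On $I_{n,k}$ we have $k-w\le|u|^2\le k+w$. By (S) and Minkowski's inequality,
$$\int_{I_{n,k}}e^{|u|^2}\mathcal M_{n,k}(u)^2\,\frac{e^{-|u|^2/2}}{(2\pi)^{n/2}}\,\mathrm du\le A_\vartheta^2\,e^{(k+w)/2}\int_{I_{n,k}}\frac{e^{-|u|^2}}{(2\pi)^{n/2}}\,\mathrm du\le A_\vartheta^2e^{w}.$$
Hence the set of $x\in I_{n,k}$ with $e^{|x_{\le n}|^2/2}\mathcal M_{n,k}(x_{\le n})>e^w$ has measure at most $A_\vartheta^2e^{-w}$. These bounds are summable over $n$ and $k\le2n$, so the Borel–Cantelli lemma proves (A.14).

*Step 3: slow variation near the real axis.* On the real segment of $\Omega$ we have $|F|\le1$. In either half of $\Omega$, the harmonic measure of the three non-real sides is $O_A(|\operatorname{Im}z|)$ at points with $|\operatorname{Re}z-1|\le1/4$. The two-constants theorem and (A.14) thus give $|F(z)|\le e^{O_A(w|\operatorname{Im}z|)}$ at these points. Cauchy's estimate on discs of radius $1/w$ yields
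$$|F(1+\mathrm i\tau)-F(1)|\le A'w|\tau|e^{A'w|\tau|}\qquad\forall|\tau|\le A, \tag{A.15}$$
where $A'$ depends only on $A$.

*Step 4: Fourier inversion.* Let $\phi_A$ be the convolution of $\phi$ with the Fejér kernel whose Fourier transform is supported in $[-A,A]$. Then $|\widehat{\phi_A}|\le1$, and $\|\phi-\phi_A\|_1\to0$ as $A\to\infty$. By Lemma A.2,
$$\gamma_{x,r}(g)-F(1)=p_0^{-1}\,\mathbb E_{x,\beta}\big[(g(Y)-F(1))\,\phi(u_0-Q)\big].$$
The density of $Q$ is $O(n^{-1/2})$. Replacing $\phi$ by $\phi_A$ therefore changes the right-hand side by $O(\|\phi-\phi_A\|_1)$, with a constant independent of $A$. Furthermore,
$$\mathbb E_{x,\beta}\big[(g(Y)-F(1))e^{-\mathrm i\tau Q}\big]=\big(F(1+\mathrm i\tau)-F(1)\big)\,\mathbb E_{x,\beta}e^{-\mathrm i\tau Q}.$$
By (A.6), (A.13) and (A.15), the term with $\phi_A$ is at most a constant times
$$\sqrt n\int_{-A}^Ae^{-c_An\tau^2}A'w|\tau|e^{A'w|\tau|}\,\mathrm d\tau=O_A(w/\sqrt n)=O_A(n^{-1/6}),$$
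where $c_A>0$. Let $r\downarrow0$ and then $A\to\infty$. ∎

*Proof of Theorem 3.4.* Propositions 3.2 and 3.3 show that (a) implies (b), and (b) implies (c). Suppose that (a) fails. We construct the set $M$ in the last assertion, which also contradicts (c).

By the pigeonhole principle, for every $n$ there are a number $\beta_n$ and $2n$ indices with $\beta_n\lambda_j\in[1,1.01]$. Let $J$ consist of $n$ of them. Since $\sum_j\lambda_j<\infty$, we have $\beta_n\to\infty$, and thus $\rho_n^2:=\mathbb ER_X(\beta_n)\to0$.

For $\beta\in[\beta_n/2,2\beta_n]$, each $s_j(\beta)$ is within a factor two of $s_j(\beta_n)$. Hence $v(\beta)\asymp v(\beta_n)\ge n/2$. Directly from the formula for $R_x$,
$$-\frac{\mathrm d}{\mathrm d\beta}\mathbb ER_X(\beta)\ge\frac{v(\beta)}{\beta^2},\qquad\operatorname{Var}R_X(\beta)\le\frac{2v(\beta)}{\beta^2}.$$
By Chebyshev's inequality, all $x$ outside a set of measure $O(1/n)$ satisfy
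$$R_x(2\beta_n)<\rho_n^2<R_x(\beta_n/2),\qquad\sum_js_j(\beta_n)^2x_j^2\le2v(\beta_n),\qquad\sum_{j\in J}x_j^2\le1.01n .$$

Fix such an $x$. Then $\beta=\beta(x,\rho_n)$ lies in $[\beta_n/2,2\beta_n]$, and $\operatorname{Var}_{x,\beta}Q\lesssim v$ by (A.5). The $n$ unused indices ensure that $v_{J^c}\gtrsim v$, so $Q_{J^c}$ has density $\lesssim v^{-1/2}$ for large $n$. Also, $Q_{J^c}$ is independent of $Y_J$. Lemma A.2 therefore gives
$$\gamma_{x,\rho_n}(g)\lesssim\mathbb E_{x,\beta}\,g(Y)$$
for every bounded $g\ge0$ that depends only on $y_J$.

Let $s=\min_{j\in J}s_j$. Then $s\in[1/3,0.67]$, and $s_j\le1.01s$ on $J$. Thus
$$\mathbb E_{x,\beta}|Y_J|^2\le n(1.01^3s^2+1-s)\le0.8n,\qquad\operatorname{Var}_{x,\beta}|Y_J|^2=O(n).$$
Consequently, the set $M_n=\{y:|y_J|^2>0.9n\}$ satisfies $\mathbb E\gamma_{X,\rho_n}(M_n)=O(1/n)$, while $\gamma(M_n^c)=O(1/n)$. Both bounds are summable along $n=2^l$. Take $r_l=\rho_{2^l}$, and let $M$ be a Borel subset of $\bigcap_{l\ge l_0}M_{2^l}$ of measure $\alpha$, with $l_0$ large. ∎

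### A.3 Proofs of Section 4

**Lemma A.4 (From balls to kernels and neighbors).** Let the evidence be $\gamma$, and suppose that $\gamma_{x,r}(q_i)\to a$ as $r\downarrow0$. Then $q_i^h(x)\to a$ for every admissible kernel. If $k/N\to0$, then $\mathbb Eq_i^{k,N}(x)\to a$. If also $k\to\infty$, then $q_i^{k,N}(x)\to a$ in probability.

*Proof.* By (G2), $r\mapsto\gamma(B(x,r))$ is continuous on $(0,\infty)$, so spheres are null sets. The value $q_i^h(x)$ is the average of $q_i$ against the weight $K(\|x-y\|/h)\gamma(\mathrm dy)$.

Fix $\rho>0$. The relative weight outside $B(x,\rho)$ is at most
$$\frac{K(\rho/h)}{K(\rho/(2h))\,\gamma(B(x,\rho/2))},$$
which tends to zero with $h$. By the layer cake formula, the normalized weight inside $B(x,\rho)$ is a mixture of the measures $\gamma_{x,r}$ with $r\le\rho$. Letting $\rho\downarrow0$ proves the first claim.

The distance $\rho_N$ from $x$ to its $(k+1)$-st neighbor tends to zero in probability. Given $\rho_N$, the variable $kq_i^{k,N}(x)$ is binomial with parameters $k$ and $\gamma_{x,\rho_N}(q_i)$. This proves the other claims. ∎

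*Proof of Corollary 4.1.* Apply Theorem 2.4 with $\alpha=\pi_1$, and set $\mu_1=\gamma(\cdot\mid M)$ and $\mu_2=\gamma(\cdot\mid M^c)$. The evidence is $\gamma$, and $q_1=\mathbb 1_M$. Lemma A.4 with $a=0$ gives (i) and (ii).

For almost every $x$ there is $\rho>0$ such that $\mu_1(B(x,r))<\mu_2(B(x,r))$ for all $0<r\le\rho$. By (5), $c_1(a)>c_2(a)>0$ whenever $0<a\le\mu_2(B(x,\rho))$. For small $\varepsilon$, the number $a=L_\varepsilon(\mu_2,x)$ lies in this range and satisfies $c_2(a)=\varepsilon$. Hence $c_1(a)>\varepsilon$, which proves (iii). ∎

*Proof of Corollary 4.2.* Apply Theorem 3.4 to the bounded function $q_i$, and then apply Lemma A.4. ∎

### A.4 Proofs of Section 5

*Proof of Theorem 5.1.* Define
$$\rho_N=N^{-1/2}+\mathbb E\mathbb W(\widehat\mu,\mu)+\sum_i\mathbb E\mathbb W(\widehat\nu_i,\mu_i).$$
Empirical measures on a separable metric space converge weakly almost surely, and $d\le1$, so $\rho_N\to0$.

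Convexity and the triangle inequality give $\rho_N\le\mathbb E\varepsilon_N^2\le2\rho_N$. Changing one sample changes $\varepsilon_N^2$ by at most $1/N$, so its variance is $O(1/N)$ by the Efron–Stein inequality. Since $\varepsilon_N^2\ge N^{-1/2}$, the ratio $\rho_N/\varepsilon_N^2$ is bounded in probability. Thus
$$\varepsilon_N\to0\quad\text{and}\quad\rho_N/\varepsilon_N\to0\quad\text{in probability.} \tag{A.16}$$

Fix $i$, and write
$$g=\tfrac12\Big(1+\frac{\mathrm d\mu_i}{\mathrm d\mu}\Big)\in\Big[\tfrac12,\tfrac1{\pi_i}\Big],\qquad\bar\nu=\tfrac12\widehat\mu+\tfrac12\widehat\nu_i,\qquad a=\widehat\mu(g).$$
Let $\|\cdot\|_*$ be the supremum of the absolute integrals of all 1-Lipschitz functions with values in $[0,1]$. On differences of probability measures it equals $\mathbb W$. The symmetrization and contraction inequalities [14] give
$$\mathbb E\|g\widehat\mu-g\mu\|_*\lesssim\pi_i^{-1}\big(\mathbb E\|\widehat\mu-\mu\|_*+N^{-1/2}\big).$$
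Also $\mathbb E|a-1|=O(N^{-1/2})$ and $\mathbb E\mathbb W(\bar\nu,g\mu)\le\rho_N$. Hence $\mathbb E\mathbb W(g\widehat\mu/a,\bar\nu)=O(\rho_N)$. By (A.16), the measure $g\widehat\mu/a$ is feasible in (6) with probability tending to one.

Define $w(x_l)=\nu_i^\star(\{x_l\})/\widehat\mu(\{x_l\})$. On the event of feasibility, optimality gives
$$\widehat\mu(\log w)\ge\widehat\mu(\log g)-\log a .$$
For any fixed Lipschitz function $\psi:\mathcal X\to[\frac12,1/\pi_i]$, the Wasserstein constraint gives
$$\widehat\mu(w/\psi)\le\nu_i^\star(1/\psi)\le\bar\nu(1/\psi)+\operatorname{Lip}(1/\psi)\,\varepsilon_N .$$
Let $\Psi(t)=t-1-\log t$. These two inequalities and the law of large numbers yield
$$\widehat\mu\big(\Psi(w/\psi)\big)\le\mu\big(\Psi(g/\psi)\big)+o_{\mathbb P}(1).$$

Bounded Lipschitz functions are dense in $L^1(\mu)$. We can thus choose $\psi$ so that both $\mu(\Psi(g/\psi))$ and $\mu(|g-\psi|)$ are arbitrarily small. Since $\Psi(t)\ge\frac12(1-t)_+^2$, it follows that $\widehat\mu((g-w)_+)\to0$ in probability. As $\widehat\mu(w)\le1$,
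$$\widehat\mu(|w-g|)\le2\widehat\mu((g-w)_+)+1-a\to0$$
in probability. The left-hand side is bounded by $1+1/\pi_i$, so it also converges in mean.

The points $x_1,\dots,x_N$ are exchangeable, and (6) treats them symmetrically. Hence $\mathbb E|w(x)-g(x)|\to0$. Since $q_i=\pi_i(2g-1)$, we obtain
$$\mathbb E\big|\pi_i(2w(x)-1)_+-q_i(x)\big|\to0\qquad\text{for each }i .$$
Normalizing a nonnegative vector at most doubles its $\ell_1$ distance to a probability vector, and the same bound holds for our convention at the zero vector. ∎
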